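# Approximation Limits of Task Scheduling for Heterogeneous Multicore Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chen and Marculescu model a heterogeneous system as a closed network of $N$ tasks on $l$ processors, with power proportional to the processing rate raised to an exponent $\alpha\le1$. Their heuristic for many processor types is close to optimal in simulation. We determine, up to small gaps, what a polynomial-time scheduler can guarantee in this model. We assume processor sharing, arbitrary rates, individually listed tasks, no idle power, and that $l$ is part of the input. For throughput, a simple policy attains a fraction $1-1/(l+1)$ of the optimum, whereas attaining $1-1/(l+26)$ is NP-hard. For energy per task with $0<\alpha<1$, the best ratio is exactly $\max_{0\le y\le1}(1+y^\alpha)/(1+y)$ unless P = NP. For $\alpha<0$, energy is NP-hard to approximate within $l^{1-\varepsilon}$, and the energy-delay product within $l^{2-\varepsilon}$. Randomized algorithms achieve $O(l\log N)$ and $O(l^2\log N)$, respectively. The remaining cases have approximation schemes.

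## 1 INTRODUCTION

A task in a heterogeneous system may run much faster on one kind of processor than on another, so its placement affects both speed and energy. Chen and Marculescu [1] express the best placement as an integer non-linear program. For two task types and two processor types, they solve the throughput problem with the policy CAB. One of its two branches, Accelerate-the-Fastest (AF), gives a single task a processor to itself and crowds all other tasks onto the remaining processor. For more types they propose the heuristic GrIn, whose throughput is on average 1.6% below the optimum on random $3\times3$ systems. They also argue, for two processors, that high throughput brings low energy and a low energy-delay product (EDP).

We ask how far these results can be improved when there are many processor types and a guarantee is required on every input. For throughput, and for energy when $0<\alpha<1$, the idea behind AF already gives essentially the best guarantee available in polynomial time. When faster execution also draws less power ($\alpha<0$), energy becomes very hard to approximate, even though throughput remains easy to approximate.

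## 2 RELATED WORK AND PAPER CONTRIBUTIONS

The model, the policy AF and the power law come from [1]. A companion paper [2] adds accelerators and priorities, and reports a heuristic within 0.3% of the optimum in simulation. Neither paper proves an approximation ratio or a hardness result.

The same throughput objective arises when base stations share their time equally among users. Thangaraj and Vaze [3] study the online version. Offline, they solve the case of identical stations by giving all stations but one a single user, and they bound the general optimum by a maximum weight matching. The ratio $1-1/l$ follows directly from this bound, and our Theorem 1 is a small refinement of it. Gal and Klots [4] maximize a sum of weighted averages over identical groups. Bu, Li and Ramjee [5] prove hardness for a different, proportionally fair, association objective. The device of fixing the loads and then solving a matching problem also appears in their work.

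Our reductions start from known gap theorems [6,7,8], and Theorem 6 uses the standard logarithmic oversampling for set cover [9]. We know of no earlier inapproximability result for the objectives of [1]. Our contributions, collected in Table 1, are these:

1. We show that the best polynomial-time throughput guarantee is $1-1/l+\Theta(1/l^2)$ unless P = NP.
2. For $0<\alpha<1$, we find the exact approximation threshold for energy. AF attains it.
3. For $\alpha<0$, we find the exponent of $l$ in the best ratio when $N$ is polynomial in $l$. Unless NP ⊆ BPP, it is one for energy and two for EDP.
4. We give approximation schemes for the remaining cases.

**Table 1: Polynomial-time guarantees and their limits. Here $\rho(\alpha)=\max_{0\le y\le1}\frac{1+y^\alpha}{1+y}$ and $\varepsilon>0$ is any constant. At $\alpha=1$, all placements have the same energy.**

| Objective | Achievable ratio | NP-hard ratio |
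|---|---|---|
| Throughput | $1-1/(l+1)$ | $1-1/(l+c)$, any $c>25$ |
| Energy, $0<\alpha<1$ | $\rho(\alpha)$ | $\rho(\alpha)-\varepsilon$ |
| Energy, $\alpha<0$ | $O(l\log N)$, randomized | $l^{1-\varepsilon}$ |
| EDP, $\alpha<0$ | $O(l^2\log N)$, randomized | $l^{2-\varepsilon}$ |
| Energy, $\alpha=0$; EDP, $0\le\alpha\le1$ | $1+\varepsilon$ | — |

Section 3 sets up the model. Section 4 treats throughput, Section 5 treats energy and EDP, and Section 6 lists open questions.

## 3 SYSTEM MODEL AND BASIC TOOLS

### 3.1 Heterogeneous System Modeling

There are $N$ tasks and $l\ge2$ processors, one for each processor type. Task $i$ has a rational rate $\mu_{ij}>0$ on processor $j$. As in the general problem (28)–(29) of [1], the matrix $\mu$ and the number of task types are unrestricted. Tasks are listed individually, so running times may be polynomial in $N$, and our lower bounds do not rely on large multiplicities.

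**Definition 1** (State). A state $S=(S_1,\dots,S_l)$ is a partition of the tasks among the processors. The load of processor $j$ is $n_j=|S_j|$. It is *busy* if $n_j\ge1$ and *crowded* if $n_j\ge2$.

**Definition 2** (Objectives). Fix a rational $\alpha\le1$ and let $P_{ij}=\mu_{ij}^\alpha$. Under processor sharing, a busy processor has throughput and power

$$X_j=\frac1{n_j}\sum_{i\in S_j}\mu_{ij},\qquad P_j=\frac1{n_j}\sum_{i\in S_j}P_{ij}.$$

Both are zero for an idle processor. Put $X=\sum_jX_j$, $P=\sum_jP_j$ and

$$F_r=P/X^r,\qquad r\in\{1,2\}.$$

The energy per task is $F_1$ and the EDP is $NF_2$.

These are formulas (19), (21) and (27) of [1], written for $l$ processors and a unit power coefficient. We take the $P_{ij}$ to be rational and part of the input. To respect this, every rate constructed in Section 5 is the $\kappa$-th power of a rational, where $\kappa$ is the denominator of $\alpha$. Scaling all rates by a common factor changes no approximation ratio. Stars denote the values of an optimal state.

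**Lemma 1.** *If a random state has $\mathbb E[P]\le\bar P$ and $\mathbb E[X]\ge\bar X>0$, then one of its outcomes has $F_r\le\bar P/\bar X^r$.*

**Proof.** Let $f$ be the least value of $F_r$ over the outcomes. By Jensen's inequality, $\bar P\ge f\,\mathbb E[X^r]\ge f\bar X^r$. □

In particular, time-averaging over several states cannot beat the best single state.

**Lemma 2.** *Fix $b\ge1$. Given rational costs $c_{ij}$ of any sign, the sum $\sum_{j\text{ busy}}n_j^{-1}\sum_{i\in S_j}c_{ij}$ can be minimized in polynomial time over the states with at most $b$ crowded processors.*

**Proof.** Enumerate the crowded processors and their loads. Each crowded $j$ must take exactly $n_j$ tasks, at cost $c_{ij}/n_j$ for task $i$. Each other $j$ takes at most one task, at cost $c_{ij}$. This is a minimum-cost flow problem. □

### 3.2 Gap Problems

Each fact below asserts a polynomial-time reduction from SAT. Satisfiable inputs give the YES case and all other inputs give the NO case.

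**Fact 1** (Håstad [6]). For each $\varepsilon>0$, there is a reduction whose output is a formula with three literals in each clause. YES: it is satisfiable. NO: every assignment falsifies at least a fraction $1/8-\varepsilon$ of the clauses.

**Fact 2** (Zuckerman [7]). For each $0<\varepsilon<1/2$, there is a reduction whose output is a graph on $n$ vertices. YES: some independent set has size at least $n^{1-\varepsilon}$. NO: every independent set has size at most $n^\varepsilon$.

**Fact 3** (Bellare et al. [8]). For each $C>1$, there is a reduction whose output is a set cover instance and an integer $t\ge1$. YES: at most $t$ sets suffice to cover the universe. NO: more than $Ct$ sets are needed.

We may assume that the outputs are larger than any given constant, since smaller ones can be solved directly.

## 4 LIMITS ON PERFORMANCE

### 4.1 Generalized AF Policy

The *generalized AF policy* selects the state of largest throughput among those with at most one crowded processor. Lemma 2, with $c_{ij}=-\mu_{ij}$, computes it in polynomial time.

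**Theorem 1.** *The generalized AF policy has throughput at least*

$$\Big(1-\frac{l-1}{l^2}\Big)X^*\ \ge\ \Big(1-\frac1{l+1}\Big)X^*.$$

**Proof.** Start from an optimal state and choose a processor $j$. Let every other busy processor keep only its fastest task, and move the removed tasks to $j$. The other processors lose nothing, and $j$ retains throughput at least $X_jn_j/N$. The best choice of $j$ therefore loses at most $\Delta=\min_jX_j(1-n_j/N)$. By the Cauchy–Schwarz inequality,

$$l\sqrt\Delta\le\sum_j\sqrt{X_j(1-n_j/N)}\le\sqrt{X^*(l-1)}.\qquad\square$$

For $l\ge62$, the loss is thus below 1.6% on every input.

### 4.2 Blocking Instances

The policy above sacrifices about one processor. We will show that this sacrifice is hard to avoid, even when it is unnecessary and the whole optimum is worth only $l+O(1)$ processors. All incentives in the reduction must therefore fit within a constant total budget. In this subsection we allow zero rates, which are removed afterwards.

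**Definition 3** (Blocking instance). The $l\ge3$ processors are partitioned into groups. Group $G$ has an integer quota $1\le q_G\le|G|$ and a bonus $u_G>0$. Processor $j$ has a base rate $v_j\ge1$. There is a nonempty list of *demands*, each a set of two or three processors. With $T=l^3$, the tasks are:

1. $l$ *filler tasks*, with rate $v_j$ on every $j$;
2. for each group $G$, $q_G$ *premium tasks*, with rate $v_j+u_G$ on $j\in G$ and $v_j$ elsewhere;
3. for each demand $e$, $T^2$ *demand tasks*, with rate $v_j$ on $j\in e$ and zero elsewhere.

A premium task earns its full bonus only when it runs alone, and it then blocks its processor from serving demands.

Let $d_j$ count the demands containing $j$. For a set $L$ of processors, let $B(L)$ count the demands contained in $L$. Define

$$M=\sum_jv_j+\sum_Gq_Gu_G,\qquad D(L)=\min_j\frac{v_jB(L)}{B(L)+d_j},$$

$$\Phi(L)=\sum_Gu_G\max\{0,\,q_G-|L\cap G|\}+D(L),$$

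where $D(L)=0$ if $B(L)=0$.

**Lemma 3.** *(a) If some $L$ has $B(L)=0$ and $|L\cap G|=q_G$ for all $G$, then $X^*\ge M$.*

*(b) Every state has $X\le M-(1-l^{-2})\min_L\Phi(L)$.*

**Proof.** (a) Give each processor of $L$ one premium task of its group. Put the tasks of each demand $e$ on a processor of $e\setminus L$. Spread the fillers outside $L$ so that no processor is idle. Then $X=M$.

(b) Given a state, set $L=\{j:n_j\le T\}$. On processor $j$, let $a_j$ count the premium tasks of its own group, and let $b_j$ count the tasks with rate zero. With sums over busy processors only,

$$M-X\ \ge\ \sum_Gu_G\Big(q_G-\sum_{j\in G}\frac{a_j}{n_j}\Big)+\sum_j\frac{v_jb_j}{n_j}.\tag{1}$$

The inner sum is at most $q_G$. It is also at most $|L\cap G|+q_G/T\le|L\cap G|+l^{-2}$. Since $q_G-|L\cap G|$ is an integer, the bracket is at least $(1-l^{-2})\max\{0,q_G-|L\cap G|\}$.

It remains to bound the last sum when $B=B(L)\ge1$. For a demand inside $L$, at most $3T$ tasks run at a positive rate. Hence $b=\sum_jb_j\ge B(T^2-3T)$. There are at most $2l$ fillers and premium tasks, so $n_j\le b+d_jT^2+2l$. Thus

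$$\sum_j\frac{v_jb_j}{n_j}\ \ge\ \min_j\frac{v_jb}{b+d_jT^2+2l}\ \ge\ \min_j\frac{v_jB(T^2-3T)}{(B+d_j)T^2}\ \ge\ (1-l^{-2})D(L).$$

The middle step uses monotonicity in $b$ and $2l\le3BT$. Substituting both bounds in (1) proves (b). □

### 4.3 Throughput Lower Bound

The reduction has two parts. Copies of a graph force the scheduler to give up nearly one processor's worth of throughput. Copies of a formula prevent it from recovering even a small part of that loss.

**Theorem 2.** *Fix $c>25$. Unless P = NP, no polynomial-time algorithm finds, on every instance, a state with $X\ge(1-1/(l+c))X^*$.*

**Proof.** Choose a rational $0<\varepsilon<1/16$ so small that

$$c':=\frac{3+\varepsilon}{1/8-2\varepsilon}+\varepsilon+\frac1{(1-\varepsilon)^2}<c.$$

This is possible because $c'\to25$ as $\varepsilon\to0$.

Apply Facts 1 and 2 to the same SAT input. Fact 2, with exponent $1/3$, gives a graph $H$ on $n$ vertices. Put $h=\lceil n^{2/3}\rceil$. In the YES case $H$ has an independent set of size $h$. In the NO case, for large $n$, its independent sets have size at most $\varepsilon h$. Fact 1 gives a formula $\varphi$ with $s$ variables and $m$ clauses. By repeating the whole clause list, we may assume $m\ge n^2/\varepsilon$.

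*Construction.* Take $K=\lceil ms/\varepsilon^3\rceil$ disjoint copies of $\varphi$ and $K$ disjoint copies of $H$.

- In a copy of $\varphi$, every literal is a processor. The two literals of a variable form a group with quota 1 and bonus $\varepsilon/(Ks)$. Every clause is a demand.
- In a copy of $H$, every vertex is a processor. The whole copy is a group with quota $h$ and bonus $1/((1-\varepsilon)^2Kh)$. Every edge is a demand.

Set

$$Z=(1/8-2\varepsilon)Km,\qquad v_j=1+d_j/Z.$$

The instance has polynomial size. We have $d_j\le m$ and $\sum_jd_j\le3Km+Kn^2\le(3+\varepsilon)Km$. Consequently,

$$M\le l+c'.\tag{2}$$

*YES case.* In every copy of $\varphi$, put into $L$ the false literals of a satisfying assignment. In every copy of $H$, put into $L$ an independent set of size $h$. Lemma 3(a) gives $X^*\ge M$.

*NO case.* We claim that $\Phi(L)\ge1$ for every $L$. Write $B=B(L)$ and distinguish three cases.

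a. $B\ge Z$. Then $D(L)\ge\min_jv_jZ/(Z+d_j)=1$.

b. $B<\varepsilon K$. In at least $(1-\varepsilon)K$ copies of $H$, the set $L$ is independent. Each such copy falls short of its quota by at least $(1-\varepsilon)h$. These groups contribute at least 1 to $\Phi(L)$.

c. $\varepsilon K\le B<Z$. Call a copy of $\varphi$ *complete* if $L$ meets all its groups. In a complete copy, choose a literal in $L$ for each variable and make it false. Every falsified clause lies inside $L$, so the copy adds at least $(1/8-\varepsilon)m$ to $B$. Since $(1-\varepsilon)K(1/8-\varepsilon)m\ge Z>B$, more than $\varepsilon K$ copies are incomplete. Their groups contribute at least $\varepsilon^2/s$ to $\Phi(L)$. Moreover,

$$D(L)\ge\frac B{B+m}\ge1-\frac m{\varepsilon K}\ge1-\frac{\varepsilon^2}s.$$

This proves the claim, and Lemma 3(b) gives $X^*\le M-1+l^{-2}$.

Now replace every zero rate by $l^{-3}$. The throughput of any state rises by at most $l^{-2}$, so in the NO case $X^*\le M-1+2l^{-2}$. In the YES case, by (2), the assumed algorithm returns throughput at least

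$$M-\frac M{l+c}\ \ge\ M-1+\frac{c-c'}{l+c}.$$

For large $l$ this exceeds $M-1+2l^{-2}$, so the algorithm decides SAT. □

In particular, throughput has no fully polynomial approximation scheme unless P = NP.

## 5 LIMITS ON ENERGY AND ENERGY-DELAY PRODUCT

In [1], positive $\alpha$ is called weak affinity and nonpositive $\alpha$ strong affinity. We treat $0<\alpha<1$ and $\alpha<0$ first, and then the remaining cases.

### 5.1 Weak Affinity Regime

An *AF state* is obtained by choosing a largest entry $\mu_{ij}$, running task $i$ alone on $j$, and putting all other tasks on any one other processor. It can be found in linear time.

**Theorem 3.** *For $0<\alpha<1$, the energy of an AF state is at most $\rho(\alpha)$ times the optimum.*

**Proof.** Scale the largest rate to 1. Then $P_{ij}\ge\mu_{ij}$, so every state has $F_1\ge1$. In an AF state, let $y\le1$ be the throughput of the second processor. Its power is at most $y^\alpha$ by concavity. Hence $F_1\le(1+y^\alpha)/(1+y)$. □

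For example, $\rho(1/2)=(1+\sqrt2)/2\approx1.207$, and $\rho(\alpha)\to2$ as $\alpha\downarrow0$. Although AF uses only two processors, its guarantee cannot be improved.

**Theorem 4.** *For $0<\alpha<1$, it is NP-hard to approximate the minimum energy within any constant smaller than $\rho(\alpha)$.*

**Proof.** Fix a small rational $\varepsilon>0$. Choose $y\in(0,1)$, the $\kappa$-th power of a rational, such that

$$\lambda:=\frac{1+y^\alpha}{1+y}\ge\rho(\alpha)-\varepsilon.$$

Put $\gamma=\lambda-1\in(0,1)$.

*Construction.* Apply Fact 3 with $C=8/\varepsilon$, and let $n$ be the size of the universe. Take $K\ge2n/\varepsilon$ disjoint copies of the set system. By bisection, find a $\kappa$-th power $\delta$ with

$$\frac{\varepsilon}{2Kt}\le\delta^\alpha\le\frac\varepsilon{Kt}.$$

Taking $K$ above a suitable constant ensures $\delta<y$, $\delta^{1-\alpha}\le1/4$ and $\delta^\alpha\le\gamma$.

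Create a processor for every set of every copy, and one special processor. Create a task for every element of every copy. Its rate is $\delta$ on the sets of its own copy that contain it, and $y$ on all other processors. Finally, create one special task, with rate 1 on the special processor and $y$ elsewhere.

*YES case.* Run the special task alone on the special processor. In each copy, place the element tasks according to a cover with at most $t$ sets. Then $X\ge1$ and $P\le1+Kt\delta^\alpha$, so $F_1\le1+\varepsilon$.

*NO case.* Let $g(x)=x^\alpha-\lambda x$. Then

$$g(1)=-\gamma,\qquad g(y)=\gamma,\qquad\min\{g(\delta),g(y)\}\ge\frac{\delta^\alpha}2\ge\frac\varepsilon{4Kt}.$$

Consider any state. Let $w$ be the special task's share of the special processor, or zero if it runs elsewhere. Thus $w\le\min\{1,X\}$, and

$$P-\lambda X=\sum_{j\text{ busy}}\frac1{n_j}\sum_{i\in S_j}g(\mu_{ij})=Q-\gamma w,$$

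where $Q$ collects the positive terms. We claim that $Q\ge(1-\varepsilon)\gamma$.

If at least $K/2$ copies each have more than $Ct$ busy processors, then

$$Q\ge\frac K2\cdot Ct\cdot\frac\varepsilon{4Kt}=1.$$

Otherwise, in at least $K/2$ copies the busy sets do not form a cover. Then $b\ge K/2\ge n/\varepsilon$ tasks run at rate $y$. Let $b_j$ of them be on $j$. A processor holds at most $n$ tasks at other rates, so

$$Q\ge\gamma\sum_j\frac{b_j}{b_j+n}\ge\frac{\gamma b}{b+n}\ge(1-\varepsilon)\gamma.$$

This proves the claim. It follows that

$$P-\lambda X\ge\gamma(1-\varepsilon-w)\ge-\gamma\varepsilon w\ge-\varepsilon X,$$

so $F_1\ge\rho(\alpha)-2\varepsilon$. The gap $(\rho(\alpha)-2\varepsilon)/(1+\varepsilon)$ tends to $\rho(\alpha)$ as $\varepsilon\to0$. □

### 5.2 Strong Affinity Regime

When $\alpha<0$, a badly placed task draws a large amount of power. Leftover tasks can then no longer be collected cheaply on one processor.

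**Theorem 5.** *Fix $\alpha<0$, $r\in\{1,2\}$ and $0<\varepsilon<1$. It is NP-hard to approximate the minimum of $F_r$ within $l^{r-\varepsilon}$, even when $N=O(l^3)$.*

**Proof.** Apply Fact 2 with exponent $\theta=\varepsilon/5$. The $l=n$ vertices are the processors. Create $h=\lceil n^{1-\theta}\rceil$ *fast tasks*, with rate 1 everywhere. For each edge create $2n$ *edge tasks*, with rate $\delta=n^{-\kappa}$ on its endpoints and rate $\delta'=(Nn^3)^{-\kappa}\delta$ elsewhere. Then $\delta\le1/n$, $\delta^\alpha\ge1$ and $(\delta')^\alpha\ge Nn^3\delta^\alpha$.

*YES case.* Run the fast tasks alone on the vertices of an independent set of size $h$. Put each edge task on an endpoint outside that set. Then $P\le n\delta^\alpha$ and $X\ge n^{1-\theta}$.

*NO case.* We show that every state has

$$F_r\ge\frac{n\delta^\alpha}{4(3n^\theta)^r}.\tag{3}$$

If some task runs at rate $\delta'$, then $P\ge n^3\delta^\alpha$ and $X\le n$, which implies (3).

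Otherwise, call a processor *full* if it holds at least $n$ edge tasks. Every edge has a full endpoint. Hence at most $n^\theta$ processors are not full, and for large $n$ at least $n/2$ are full. Edge tasks make up at least half the load of a full processor, so $P\ge n\delta^\alpha/4$.

On the full processors, the fast tasks contribute at most $h/n\le1$ to $X$ in total, and the edge tasks at most $n\delta\le1$. Thus $X\le n^\theta+2\le3n^\theta$, and (3) holds again.

The gap between the two cases is at least $n^{r(1-2\theta)}/36$. This exceeds $n^{r-\varepsilon}$ for large $n$. □

The next theorem matches these exponents.

**Theorem 6.** *For $r\in\{1,2\}$ and any positive power matrix, a randomized polynomial-time algorithm finds, with probability at least $1/2$, a state with $F_r=O(l^r\log(2N))\,F_r^*$.*

**Proof.** We preserve the throughput of one processor up to a constant factor, and the total power up to a logarithmic factor.

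In an optimal state, choose a processor $o$ with $X_o\ge X^*/l$. Let $a$ be its fastest task, and put $\nu=\mu_{ao}$ and $\tau=\lfloor n_oX_o/\nu\rfloor$. Then $1\le\tau\le N$ and $\tau\nu\ge n_oX_o/2$. The algorithm tries every tuple $(o,n_o,a,\tau)$ and returns the best state found. We analyze the correct tuple.

*Linear program.* A *slot* is a pair $\sigma=(j,s)$ consisting of a processor and a load. We use all slots with $j\ne o$ and $1\le s\le N$, together with the slot $\omega=(o,n_o)$. Minimize

$$\sum_{\sigma=(j,s)}\frac1s\sum_iP_{ij}x_{i\sigma}$$

subject to

$$0\le x_{i\sigma}\le z_\sigma\le1,\qquad\sum_\sigma x_{i\sigma}=1,\qquad\sum_ix_{i\sigma}=sz_\sigma,$$

$$x_{a\omega}=1,\qquad x_{i\omega}=0\ \text{ if }\mu_{io}>\nu,\qquad\sum_i\mu_{io}x_{i\omega}\ge\tau\nu.$$

The optimal state gives a feasible solution, so the minimum is at most $P^*$. Discard the slots with $z_\sigma=0$.

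*Rounding.* Let $\Gamma=\lceil12\ln(20N)\rceil$. Open each slot independently with probability $\pi_\sigma=\min\{1,\Gamma z_\sigma\}$. Put $W_i=\sum_{\sigma\text{ open}}x_{i\sigma}/\pi_\sigma$. This sum has mean 1, and each nonconstant term is at most $1/\Gamma$. Chernoff's bound gives $\Pr[|W_i-1|>1/2]\le2e^{-\Gamma/12}$.

Call the opening *good* if all $W_i$ lie in $[1/2,2]$. This happens with probability at least $9/10$. If the opening is not good, output an arbitrary state.

Given a good opening, each task $i$ independently picks an open slot $\sigma$ with probability $p_{i\sigma}=x_{i\sigma}/(\pi_\sigma W_i)$, and runs on that slot's processor.

*Power.* If $Y$ is a sum of independent Bernoulli variables, then

$$\mathbb E\frac1{1+Y}=\int_0^1\mathbb E[t^Y]\,dt\le\int_0^1e^{-(1-t)\mathbb EY}dt\le\frac2{1+\mathbb EY}.$$

Fix a good opening and an open slot $\sigma=(j,s)$. Apply this inequality to the number of tasks other than $i$ that pick $\sigma$. Counting an empty slot as zero, the mean power of the tasks in the slot has expectation at most

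$$\frac{2\sum_iP_{ij}p_{i\sigma}}{\sum_ip_{i\sigma}}\le\frac{8\sum_iP_{ij}x_{i\sigma}}{sz_\sigma}.$$

The power of a processor is at most the sum of the mean powers of its slots. Since $\pi_\sigma\le\Gamma z_\sigma$, we obtain $\mathbb E[P\,\mathbf 1_{\rm good}]\le8\Gamma P^*$. So the probability of a good opening with $P>80\Gamma P^*$ is at most $1/10$.

*Throughput.* Again fix a good opening, and note that $\pi_\omega=1$. The load of $o$ has mean at most $2n_o$, so it exceeds $20n_o$ with probability at most $1/10$.

Let $R$ be the sum of the rates of the tasks on $o$. Task $a$ is always there, so $R\ge\nu$. Also $\mathbb ER\ge\tau\nu/2$ and $\operatorname{Var}R\le\nu\,\mathbb ER$. If $\mathbb ER\le40\nu$, then $R\ge\mathbb ER/40$ always. Otherwise, Chebyshev's inequality gives $R\ge\mathbb ER/2$ with probability at least $9/10$.

Altogether, with probability at least $6/10$,

$$P\le80\Gamma P^*\qquad\text{and}\qquad X\ge\frac{\tau\nu/80}{20n_o}\ge\frac{X^*}{3200\,l}.$$

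These two bounds give the stated ratio. □

### 5.3 The Remaining Cases

The lower bounds of this section do not extend to constant power, or to EDP under weak affinity. In these cases, a few crowded processors are enough.

**Lemma 4.** *Suppose that $\alpha=0$ and $r\in\{1,2\}$, or that $0<\alpha\le1$ and $r=2$. For each $0<\varepsilon<1$ there is $b=b(\alpha,\varepsilon)$ such that some state with at most $b$ crowded processors has $F_r\le(1+\varepsilon)(1-\varepsilon)^{-r}F_r^*$.*

**Proof.** Start from an optimal state. Given a set $J$ of processors and a processor $j\notin J$, define a random state as follows. The processors in $J$ are unchanged. Every other busy processor except $j$ keeps one uniformly random task and sends the rest to $j$.

At most $|J|+1$ processors are now crowded. Every processor except $j$ keeps its throughput and power in expectation. By Lemma 1, it suffices to find $J$ of bounded size and $j\notin J$ such that

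$$\text{(old throughput of }j)\le\varepsilon X^*,\qquad\text{(increase in the power of }j)\le\varepsilon P^*.\tag{4}$$

Let $\alpha=0$. If at most $1/\varepsilon$ processors are busy, the optimal state itself works. Otherwise take $J=\emptyset$, and let $j$ be the busy processor with the least throughput. Its power stays equal to 1, so (4) holds.

Now let $0<\alpha\le1$ and $r=2$, and scale the largest rate to 1. Every state has $P\ge X$, and an AF state has $F_2\le2$. Hence

$$1/X^*\le F_2^*\le2,\qquad P^*\ge X^*\ge1/2.$$

If $X^*\ge1/\varepsilon$, then (4) holds for $J=\emptyset$ and any $j$, because all rates and powers are at most 1.

Otherwise $F_2^*>\varepsilon$. Put $\eta=(\varepsilon/2)^{1/\alpha}$ and $m=\lceil4/(\varepsilon\eta^2)\rceil$. Call a task–processor pair *fast* if its rate is at least $\eta$. Suppose there were a matching of $m$ fast pairs. Running $m-1$ of them alone, with all other tasks on the processor of the last pair, would give

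$$F_2\le\frac m{(m-1)^2\eta^2}\le\varepsilon,$$

a contradiction.

Take a maximal matching of fast pairs, which therefore has fewer than $m$ pairs. Let $J$ contain its processors and the processors that hold its tasks in the optimal state. Then $|J|<2m$. If $J$ contains every processor, the optimal state works. Otherwise choose any $j\notin J$. By maximality, every task held outside $J$ has rate below $\eta$ on $j$. Since $\eta\le\eta^\alpha=\varepsilon/2$, (4) holds. □

**Theorem 7.** *Energy at $\alpha=0$, and EDP at every fixed $0\le\alpha\le1$, have polynomial-time approximation schemes.*

**Proof.** Let $(P_0,X_0)$ be the power and throughput of the state from Lemma 4. The ratio $P_0/X_0$ lies between the least and greatest values of $P_{ij}/\mu_{ij}$. A geometric grid of polynomial size therefore contains a value $\lambda=\beta rP_0/X_0$ with $1\le\beta\le1+\varepsilon$.

For each grid value, use Lemma 2 to minimize $P-\lambda X$ over the states with at most $b$ crowded processors. At the value just described, write $\xi=X/X_0$ for the minimizer. Then

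$$P\le P_0\big(1+\beta r(\xi-1)\big)\le\beta P_0\big(1+r(\xi-1)\big)\le\beta P_0\,\xi^r.$$

The best state found thus has $F_r\le(1+\varepsilon)^2(1-\varepsilon)^{-r}F_r^*$. □

At $\alpha=1$ we have $F_2=1/X$, so this is also an approximation scheme for throughput. This agrees with Theorem 2, where the required accuracy grows with $l$.

## 6 CONCLUSION AND FUTURE WORK

In the processor-sharing model of [1], with arbitrary rates and a growing number of processor types, little can be guaranteed beyond what AF suggests. Unless P = NP, the worst-case throughput loss $1/(l+1)$ cannot be reduced to $1/(l+26)$ in polynomial time, and the energy ratio $\rho(\alpha)$ for $0<\alpha<1$ cannot be replaced by a smaller constant. For $\alpha<0$, energy and EDP are hard to approximate within polynomial factors.

Three questions remain. The best constant $c$ in the throughput guarantee $1-1/(l+c)$ lies between 1 and 25, and we have not determined it. The factor $\log N$ and the randomization in Theorem 6 may be removable. Finally, better guarantees may be possible for structured rate matrices, such as those in [2], or when idle processors draw power.
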